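# Limits of Deep Distributional Learning with Non-crossing Quantile Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-crossing quantile (NQ) network of Shen et al. (2025) fits $K$ conditional quantiles through their mean and their positive gaps. For $\beta$-smooth curves in dimension $d$, its known risk bound from $N$ observations is $K^2N^{-2\beta/(2\beta+d)}$, up to logarithms. We determine how far the dependence on $K$ can be improved. For the proposed architecture, the factor $K^2$ is attained. Over under-parameterized networks of at least logarithmic width and depth, the best rate is
$$
\Big(\frac{\min\{K,N^{\beta/(3\beta+d)}\}}{N}\Big)^{\frac{2\beta}{2\beta+d}}+\frac KN,
$$
up to a factor $N^{o(1)}$. Fitting each level separately and sorting incurs no factor of $K$, so joint training is polynomially worse when $K$ grows polynomially. The lower bound holds for the out-of-sample risk of every empirical risk minimizer, with uniform covariates and unrestricted weights. It rests on a two-sided bound for the stochastic error of deep networks, which is tight up to constants at polynomial width.

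## 1 Introduction

A conditional distribution is often represented by its quantiles on a grid of $K$ levels. Quantiles fitted one at a time may cross, and a popular remedy is to build their order into a neural network. The NQ network of Shen et al. (2025) outputs the mean of the quantiles together with positive gaps between them, and minimizes the check loss averaged over the levels.

For fixed $K$, its risk bound has the classical order $N^{-2\beta/(2\beta+d)}$ of Stone (1982). Recovering a whole distribution, however, requires $K$ to grow. For example, the reinforcement learning guarantee of Shen et al. (2025) contains a term $K^{-(p-1)/p}$ for rewards with $p$ moments, so it gives a polynomial rate only if $K$ is a power of $N$. The factor $K^2$ in their risk bound then changes the exponent. Averaging losses and imposing a correct shape constraint both seem harmless, so one might expect this factor to be an artifact of the proof. We show that it can be reduced but not removed. Our contributions are the following.

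**(a)** We identify the stochastic error. A shared network of width $W$ and depth $D$ has capacity $V=W^2D^2+WK$. At polynomial width and with a fixed output bound, its excess risk has exact order $V\log N/N$, even when the response is independent of the covariates. In particular, the factor $K^2$ is attained by the original architecture.

**(b)** We find the best exponent over widths and depths. It has three regimes in $K$. One distribution is hard for all architectures simultaneously, so choosing the architecture from the data does not help.

**(c)** We show that the loss persists when every gap has its own network. It disappears when every *quantile* has its own network and the outputs are sorted.

**Table 1.** Related risk bounds for empirical risk minimization.

| Paper | Class | Growing $K$ | Lower bound for the estimator | For every minimizer |
|---|---|---|---|---|
| Kur and Rakhlin (2021) | convex | – | yes | yes |
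| Fan et al. (2024) | scalar ReLU | – | yes | no |
| Shen et al. (2025) | NQ | yes | no | – |
| Huang et al. (2026) | censored NQ | no | no | – |
| This paper | NQ | yes | yes | yes |

Section 2 discusses earlier work and Section 3 defines the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the appendix.

## 2 A Review of Risk Bounds for Quantile Networks

Padilla et al. (2022) obtained near-minimax rates for ReLU networks at one quantile level, and Luo et al. (2026) studied a smoothed check loss. Output layers that accumulate positive increments appear in Zhou et al. (2020) and Padilla et al. (2022). Shen et al. (2025) gave a risk bound for such a layer with explicit dependence on $K$. Huang et al. (2026) treated censored data with $K$ fixed. Sorting as an alternative was studied by Chernozhukov et al. (2010).

Lower bounds for the network estimator itself are harder to obtain. Fan et al. (2024) constructed a ReLU network that is far from the truth and has smaller training loss than the truth. We borrow this first step. It does not locate the global minimizers, which might achieve their training loss through thin spikes that are invisible out of sample. Over-parameterized classes do contain such accurate minimizers (Lin et al., 2021). Kur and Rakhlin (2021) proved lower bounds for convex classes. They also explain why the usual comparison of empirical and population norms fails here: its remainder is as large as the quantity to be bounded.

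We instead show that a network can gain an amount of training loss proportional to its metric entropy, with no logarithmic slack. A Bennett-type inequality then shows that thin spikes cannot produce such a gain. In the hidden layers, the gain comes from bit extraction (Bartlett et al., 2019; Lu et al., 2021; Shen, Yang and Zhang, 2022). In the output layer, it comes from logarithmically long runs of large responses, as in Erdős and Rényi (1970).

## 3 Methodology

### 3.1 Background and problem formulation

We observe $N$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Let $Q^\tau(x)$ be the conditional $\tau$-quantile. For $1\le K\le N$, put $\tau_k=k/(K+1)$, $Q_k=Q^{\tau_k}$ and $Q=(Q_1,\dots,Q_K)$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$, define
$$
\ell(q,y)=\frac1K\sum_{k=1}^K\rho_{\tau_k}(y-q_k),\qquad
\mathcal R(f)=\mathbb E\big[\ell(f(X),Y)-\ell(Q(X),Y)\big].
$$
Let $\mathcal R_N(f)$ be the corresponding sample average.

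Fix $\beta>0$, $B\ge2$ and $L\ge3$. The Hölder ball $\mathcal H^\beta(B)$ consists of the functions whose derivatives up to order $s=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B$.

**Assumption 1.** The covariate $X$ has a Lebesgue density, every $Q^\tau$ lies in $\mathcal H^\beta(B)$, and
$$
L^{-1}(\tau'-\tau)\le Q^{\tau'}(x)-Q^\tau(x)\le L(\tau'-\tau)\qquad\text{for all }x\text{ and }\tau<\tau'.
$$

Let $\mathcal P$ denote this class of distributions. The conditional density lies between $1/L$ and $L$ on its support. Thus our lower bounds do not exploit atoms, heavy tails or poorly identified quantiles.

### 3.2 Non-crossing quantile networks

Let $\sigma=\mathrm{ELU}+1$, so that $\sigma(t)=e^t$ for $t\le0$ and $\sigma(t)=1+t$ for $t\ge0$. An NQ network converts outputs $v,g_2,\dots,g_K$ into
$$
f_k=v+\sum_{j=2}^K\Big(1\{j\le k\}-\frac{K+1-j}{K}\Big)\sigma(g_j).\tag{1}
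$$
The mean of the $f_k$ is $v$, and the $j$th gap $f_j-f_{j-1}$ is $\sigma(g_j)$. The output $g_1$ of Shen et al. (2025) cancels from (1) and is omitted.

A *tower* is a fully connected ReLU network with $D$ hidden layers of width $W$, an affine output layer and unrestricted weights. An *architecture* consists of $W$, $D$ and one of three wirings.

| Wiring | Towers | Capacity $V$ |
|---|---|---|
| shared | one for all outputs | $W^2D^2+WK$ |
| parallel | one for $v$, one for all the $g_j$ | $W^2D^2+WK$ |
| separate | one for each output | $KW^2D^2$ |

Shen et al. (2025) use the first wiring in their theory and the second in their simulations. Given an architecture, $\mathcal F$ denotes its NQ networks with $\max_k\|f_k\|_\infty\le\mathcal B$, where $3B+2\le\mathcal B\le\log N$.

### 3.3 Training of NQ networks

A *minimizer* is any $\hat f\in\mathcal F$ with $\mathcal R_N(\hat f)\le\inf_{\mathcal F}\mathcal R_N+1/N$. This includes every exact empirical risk minimizer.

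Fix $a\in(0,1)$, as small as desired. An architecture is *admissible* if
$$
W,D\ge C_0\log N,\qquad V\le N/\log N,\qquad WK\le N^{1-a},
$$
where $C_0$ is a sufficiently large constant depending on $d$. Some size limit is needed for a statement about every minimizer, since an unlimited network can add thin interpolating spikes to an accurate fit.

Throughout, $c$ and $C$ are positive constants that depend only on $\beta,d,B,L,a$ and may change between occurrences. The sample size exceeds a threshold depending on the same quantities.

## 4 Learning Guarantees and Their Limits

The upper and lower bounds on the stochastic error both come from one inequality.

**Lemma 1.** Let $P\in\mathcal P$, $V\le N$ and $0<\lambda\le\log N$. Put $H=C_1V\log N$, with $C_1$ a sufficiently large constant. With probability at least $1-N^{-3}$, every $f\in\mathcal F$ satisfies
$$
\lambda N\{\mathcal R(f)-\mathcal R_N(f)\}\le H+C\mathcal B\lambda^2e^{2B\lambda}\{N\mathcal R(f)+N^{-1}\}.\tag{2}
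$$

A small $\lambda$ gives an oracle inequality. A large $\lambda$ shows that a network whose total training loss is below that of the truth by order $H$ has excess risk at least of order $H/(\mathcal BN)$.

### 4.1 Error bounds without misspecification

Let $P_0$ make $X$ uniform on the cube and $Y$ independently uniform on $[-1,1]$. Its quantile vector is the constant $q^0=(2\tau_k-1)_{k\le K}$, which belongs to every $\mathcal F$.

**Lemma 2 (Fitting the noise).** Suppose that $X$ is uniform and $\mathbb P(3/4\le Y\le1\mid X)\ge1/12$. With probability at least $1-N^{-2}$, every admissible class $\mathcal F$ contains an $f$ with
$$
N\{\mathcal R_N(f)-\mathcal R_N(q^0)\}\le-c_0V\log W,
$$
where $c_0>0$ is a constant.

**Theorem 1.** (i) For every architecture and every $P\in\mathcal P$, a minimizer satisfies
$$
\mathbb E\mathcal R(\hat f)\le2\inf_{f\in\mathcal F}\mathcal R(f)+C\mathcal B\,\frac{V\log N}{N}.
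$$
(ii) Under $P_0$, with probability at least $1-4/N$, every minimizer of every admissible architecture satisfies
$$
\mathcal R(\hat f)\ge\frac c{\mathcal B}\,N^{-C/\log W}\,\frac{V\log N}{N}.\tag{3}
$$

The factor $N^{-C/\log W}$ is always $N^{-o(1)}$. It is bounded below by a constant when $W\ge N^b$ for a fixed $b>0$. For such widths and fixed $\mathcal B$, the expected risk under $P_0$ therefore has exact order $V\log N/N$. The case $K=1$ is ordinary deep median regression.

**Corollary 1.** Take the fully connected architecture in Corollary 1 of Shen et al. (2025), which has $W\asymp K$, $D\asymp N^{d/(4\beta+2d)}\log N$ and $\mathcal B=\log N$. Let $K=\lfloor N^\kappa\rfloor$ with $0<\kappa<\beta/(2\beta+d)$. Under $P_0$, with probability tending to one, every minimizer satisfies
$$
\mathcal R(\hat f)\ge c_\kappa K^2N^{-2\beta/(2\beta+d)}(\log N)^2 .
$$

### 4.2 Error bounds with misspecification

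A different architecture can do better. Define
$$
K_\circ=\min\{K,N^{\beta/(3\beta+d)}\},\qquad
\epsilon_N=(K_\circ/N)^{\beta/(2\beta+d)},\qquad
r(N,K)=\epsilon_N^2+K/N.
$$
These quantities satisfy
$$
K_\circ=\min\{K,1/\epsilon_N\},\qquad \epsilon_N^{-d/\beta}K_\circ=N\epsilon_N^2.\tag{4}
$$
The next two lemmas identify the capacity needed to approximate the target.

**Lemma 3 (Sufficient capacity).** For $N^{-1/2}\le\epsilon\le1$, there is a shared architecture with $W,D\ge C_0\log N$ and
$$
V\le(\log N)^C\big(\epsilon^{-d/\beta}\min\{K,1/\epsilon\}+K\big)
$$
such that $\inf_{\mathcal F}\mathcal R\le C\epsilon^2$ for every $P\in\mathcal P$.

**Lemma 4 (Necessary capacity).** There are constants $c_1,c_2>0$ such that, for each $\epsilon\in[1/N,c_1\epsilon_N]$, some $P\in\mathcal P$ has the following properties.

1. The covariate is uniform, the conditional density of $Y$ is at least $1/3$ on $[-1,1]$, and $\max_k\|Q_k-q_k^0\|_\infty\le\epsilon$.
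2. Every $f$ in every class with $V\log N\le c_2N\epsilon_N^2$ has $\mathcal R(f)\ge c\epsilon^2$.

**Theorem 2 (Best rate of the NQ estimator).** (i) There is a shared architecture for which
$$
\sup_{P\in\mathcal P}\mathbb E\mathcal R(\hat f)\le(\log N)^C\,r(N,K).
$$
It is admissible whenever $r(N,K)\le N^{-2a}$.

(ii) Let $C_0\log N\le W_0\le N$. There is a $P\in\mathcal P$ with uniform covariates under which, with probability at least $1-4/N$, every minimizer of every admissible architecture with $W\ge W_0$ satisfies
$$
\mathcal R(\hat f)\ge\frac c{\mathcal B}\,N^{-C/\log W_0}\,r(N,K).
$$

The choice $W_0=C_0\log N$ covers all admissible architectures and gives the following rates, up to $N^{o(1)}$.

| Number of quantiles | Best rate |
|---|---|
| $K\le N^{\beta/(3\beta+d)}$ | $(K/N)^{2\beta/(2\beta+d)}$ |
| $N^{\beta/(3\beta+d)}\le K\le N^{(\beta+d)/(3\beta+d)}$ | $N^{-2\beta/(3\beta+d)}$ |
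| $N^{(\beta+d)/(3\beta+d)}\le K\le N^{1-3a}$ | $K/N$ |

In the first regime, the effective sample size is $N/K$. The network needs enough capacity for $K$ different curves, and it can spend all of that capacity on noise. In the second regime, neighboring curves are close enough that further levels need no further capacity. In the third, the output layer dominates, because its $K-1$ nonlinear units can fit noise by themselves.

### 4.3 Comparison with level-by-level training

The following benchmark combines standard single-level arguments with rearrangement. We include it so that the comparison is made on the same class.

**Proposition 1.** Fit each $Q_k$ by minimizing its own check loss over a scalar tower of suitable size, with output bounded by $\mathcal B$. Sort the fitted values at each $x$. The resulting non-crossing estimator $\tilde f$ satisfies, for all $K\le N$,
$$
\sup_{P\in\mathcal P}\mathbb E\mathcal R(\tilde f)\le(\log N)^CN^{-2\beta/(2\beta+d)}.
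$$

For example, take $\beta=d=1$ and $K\asymp N^{1/4}$. Sorting achieves $N^{-2/3}$, whereas the best admissible NQ estimator achieves $N^{-1/2}$.

The separate wiring also uses $K$ independent towers, yet Theorem 2 applies to it. A tower that fits a quantile affects only one term of the averaged loss. A tower that fits a central gap moves all the quantiles, and so is rewarded about $K$ times as much for fitting a noisy observation.

## 5 Conclusion

The factor $K^2$ in the risk bound of the NQ network is sharp for its original architecture. For $K\le N^{\beta/(3\beta+d)}$, retuning reduces it to $K^{2\beta/(2\beta+d)}$, and no smaller power is possible among admissible architectures. A guarantee free of $K$ therefore requires a change to the estimator, and level-by-level training with sorting is one that works.

Our results concern global minimizers of the unpenalized loss, which is the estimator analyzed by Shen et al. (2025). They do not cover the early-stopped gradient training used in their experiments. We also leave open whether the factor $N^{-C/\log W}$ can be removed for narrow networks.

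# Appendix

## A Proofs of Theorems and Lemmas

Facts (F1)–(F3) and Lemmas S1–S4 are given in Appendix B.

### A.1 Proof of Lemma 1

Put $Z_f(x,y)=\ell(Q(x),y)-\ell(f(x),y)$. Then $|Z_f|\le2\mathcal B$. Also $Z_f\le2B$, because $|Y|\le B$ and $\ell\ge0$.

We use a large auxiliary sample, in the spirit of Devroye (1982). Draw a pool of $N^{10}$ independent pairs, with empirical measure $P'$, and sample $N$ times from it with replacement. With probability at least $1-N^{-8}$ no index repeats, and on this event the draws are independent with law $P$. It therefore suffices to prove (2) for the resampled data, with failure probability $2N^{-4}$.

By (F2) and Lemma S2, with probability at least $1-N^{-4}$, both $P'Z_f$ and $P'Z_f^2$ are within $N^{-2}$ of their population values for all $f$. Fix such a pool, and take the net of Lemma S2 on its covariates.

Put $\eta=\lambda^2e^{2B\lambda}/2$. Taylor's formula gives $e^{\lambda z}\le1+\lambda z+\eta z^2$ for $z\le2B$. By Markov's inequality and a union bound, with conditional probability at least $1-N^{-4}$, every member of the net satisfies
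$$
\lambda\sum_{i=1}^NZ_f(X_i,Y_i)\le CV\log N+N\lambda P'Z_f+N\eta P'Z_f^2 .
$$
Passing from the net to an arbitrary $f$ changes $Z_f$ by at most $N^{-4}$ on the pool. Hence
$$
-\lambda N\mathcal R_N(f)\le CV\log N+\lambda N\{-\mathcal R(f)+2N^{-2}\}+N\eta\{\mathbb EZ_f^2+2N^{-2}\}.
$$
Lemma S1 now gives (2). ∎

### A.2 Proof of Lemma 2

**Step 1: profitable changes to $q^0$.** Let $y\in[3/4,1]$. For $0\le t\le1/4$, the derivative of $\ell(q^0+t\mathbf 1,y)$ in $t$ is at most
$$
K^{-1}\#\{k:\tau_k>3/4\}-1/2\le-1/4.
$$
Therefore
$$
\ell(q^0+\tfrac14\mathbf 1,y)\le\ell(q^0,y)-1/16.\tag{5}
$$

All gaps of $q^0$ equal $\Delta=2/(K+1)$. Let $q^{(k)}$ be obtained by adding $1/2$ to the $k$th gap while keeping the mean at zero. As $K\to\infty$ and $k/K\to1/2$, the difference $\ell(q^{(k)},y)-\ell(q^0,y)$ converges uniformly in $y$ to $\Phi(1/4)-\Phi(0)$, where
$$
\Phi(t)=\int_0^1\rho_\tau\big(y-(2\tau-1)-t\operatorname{sgn}(2\tau-1)\big)\,d\tau .
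$$
On $[0,1/4]$ we have $\Phi'(t)=(1+t-y)/2-1/4$, so the limit is $(5/4-2y)/16\le-1/64$.

Thus there is an absolute constant $K_0$ with the following property. For $K\ge K_0$, some set $\mathcal K\subset\{2,\dots,K-1\}$ of at least $cK$ pairwise non-adjacent indices satisfies
$$
\ell(q^{(k)},y)\le\ell(q^0,y)-1/100\qquad(k\in\mathcal K,\ 3/4\le y\le1).\tag{6}
$$

**Step 2: good cells.** For an integer $1\le m\le\lceil a\log N/20\rceil$, cut the range of $x_1$ into $2^s$ equal cells, where $N/m\le2^s<2N/m$. Call a cell *good* if it contains exactly $m$ observations and all of them have $Y\in[3/4,1]$. With $p=2^{-s}$, a cell is good with probability at least
$$
\binom Nm(p/12)^m(1-p)^{N-m}\ge24^{-m}e^{-2m}\ge e^{-6m}.
$$
Changing one observation changes the number of good cells by at most two. By McDiarmid's inequality, with probability at least $1-N^{-2}$, for every such $m$ the number of good cells is at least
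$$
G_m=Ne^{-6m}/(2m)\ge cN^{1-0.3a}/\log N.
$$
We work on this event.

Given an integer $1\le M\le G_m$, group the good cells from left to right into sets of $M$. There are at least $G_m/(2M)$ complete groups, and their spans are disjoint. The total number of cells and observations is at most $3N$. Hence some interval $S$ of consecutive cells contains exactly $M$ good cells and satisfies
$$
\#\{\text{cells in }S\}+\#\{\text{observations in }S\}\le12me^{6m}M.\tag{7}
$$

**Step 3: the networks.** Each network below equals $q^0$ outside $S$, has $|v|\le1/4$, and has gaps summing to at most $3$. By Lemma S3, we may use the binary digits of the cell index $u$ as inputs. The indicator of an interval of cells takes four ReLU units in $u$.

*Case 1: shared or parallel wiring with $K\le WD^2$, or separate wiring with $K<K_0$.* Here $V\le CW^2D^2$. Take $m=1$ and $M=\lfloor cW^2D^2\log W\rfloor$. For small $c$, admissibility gives $M\le G_1$.

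By (7), the cells in $S$ are distinguished by their last $t$ digits, for some $t\le s$ with $2^t\le CM$. Apply Lemma S4 with $w$ and $h$ small fixed multiples of $W$ and $D$. If $c$ is small enough, the mean tower can compute the indicator of the good cells in $S$. Let $v$ be one quarter of this indicator, and keep all gaps at $\Delta$. By (5), the total loss falls by at least $M/16$.

*Case 2: separate wiring with $K\ge K_0$.* Take $m=1$ and $M=\lfloor cKW^2D^2\log W\rfloor\le G_1$. Cut $S$ into $|\mathcal K|$ nearly equal intervals, and assign one to each $k\in\mathcal K$.

As in Case 1, the tower for $g_k$ can recognize the good cells in its interval. Let its gap be $\Delta+1/2$ on those cells and $\Delta$ elsewhere. Keep the other gaps at $\Delta$ and set $v=0$. By (6), the total loss falls by at least $M/100$.

*Case 3: shared or parallel wiring with $K>WD^2$.* Here $V\le2WK$ and $K\ge K_0$. Take
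$$
m=\lceil a\log W/20\rceil,\qquad w=\lfloor cW\rfloor,\qquad M=w|\mathcal K|\le N^{1-a}\le G_m .
$$
Cut $S$ into $w$ intervals with $|\mathcal K|$ good cells each. Let $\chi_i$ be the indicator of the $i$th interval, and put $\chi=\sum_i\chi_i$. Label the indices of the good cells in that interval by $t_{ik}$, $k\in\mathcal K$.

Writing $u=\sum_l2^lb_l$ in binary gives $u^2=\sum_l2^lb_lu$. By (9), the last hidden layer can therefore contain the $3w$ features $\chi_i$, $\chi_iu$ and $\chi_iu^2$. For $k\in\mathcal K$ and a large $\Lambda$, set
$$
g_k=(1-\chi)\log\Delta+\sum_{i=1}^w\chi_i\{\log\tfrac12-\Lambda(u-t_{ik})^2\},\qquad
g_{k+1}=\log\Delta+\chi\log2 .
$$
Both are affine in the features. Set the other $g_j$ to $\log\Delta$, and set $v=0$.

On $S$, gap $k+1$ equals $2\Delta$. Gap $k$ equals $1/2$ on the cells $t_{ik}$ and is at most $e^{-\Lambda}$ on the others. Thus $f$ is within $C/K$ of $q^{(k)}$ on the cell $t_{ik}$, in every coordinate. On the cells of $S$ that are not good, it is within $C/K$ of $q^0$. By (6) and (7), the total loss falls by at least
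$$
mM\big(1/100-Ce^{6m}/K\big)\ge mM/200,
$$
since $e^{6m}\le e^6W^{0.3}$ and $K>W\ge C_0\log N$.

In each case the decrease is at least $c_0V\log W$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

(i) The bound is trivial if $V>N$. Otherwise take $\lambda=c/\mathcal B$ in (2), with $c$ small. With probability at least $1-N^{-3}$, all $f\in\mathcal F$ satisfy
$$
\mathcal R(f)\le2\mathcal R_N(f)+C\mathcal BH/N.
$$
Off this event, $\mathcal R-2\mathcal R_N\le6\mathcal B$. Take expectations and use $\mathbb E\mathcal R_N(\hat f)\le\inf_{\mathcal F}\mathcal R+1/N$.

(ii) Put $\Gamma=(c_0/2)V\log W$ and $\lambda=2H/\Gamma=C\log N/\log W$. For large $N$ we have $\lambda\le\log N$. There are at most $3N^2$ admissible architectures. So, under any $P\in\mathcal P$, inequality (2) holds for all of them, each with its own $\lambda$, with probability at least $1-3/N$.

On this event, suppose that $N\mathcal R_N(f)\le-\Gamma$. The left side of (2) is then at least $2H$, and so
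$$
N\mathcal R(f)+N^{-1}\ge\frac{H}{C\mathcal B\lambda^2e^{2B\lambda}}\ge\frac c{\mathcal B}N^{-C/\log W}H .
$$
The right side is at least $N^{-o(1)}$, so the term $N^{-1}$ can be absorbed. We have shown that
$$
N\mathcal R_N(f)\le-(c_0/2)V\log W\quad\Longrightarrow\quad f\text{ satisfies (3)}.\tag{8}
$$
Under $P_0$ we have $\mathcal R_N(q^0)=0$. Lemma 2 gives $N\mathcal R_N(\hat f)\le1-c_0V\log W$, and (8) applies.

In Corollary 1, $V\asymp K^2N^{d/(2\beta+d)}(\log N)^2$. The architecture is admissible for a small $a$ depending on $\kappa$, and $\log W\asymp\log N$. Substitute into (3). ∎

### A.4 Proof of Lemma 3

After changing constants, we may assume that $\epsilon$ is below a small constant. Partition the cube into $n$ dyadic cubes, with $\epsilon^{-d/\beta}\le n\le C\epsilon^{-d/\beta}$. Choose them small enough that Taylor expansion at their centers approximates every function in $\mathcal H^\beta(2B)$ within $\epsilon/(4L)$. By Lemma S3, we may use the digits of the cube index $i$ as inputs. If $K=1$, only the mean is needed, and we take $n_1=\lceil\sqrt n\rceil$ in Step 3.

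**Step 1: polynomial approximation of block increments.** Put $m=\lceil\epsilon K\rceil$. Split the gaps into $J=\lfloor(K-1)/m\rfloor$ consecutive blocks of lengths $m_j\in[m,2m-1]$, with endpoints $1=k_0<\dots<k_J=K$. With $\Delta_j=m_j/(K+1)$, we have
$$
K/(4m)\le J\le\min\{K,1/\epsilon\},\qquad \epsilon/2\le\Delta_j\le2\epsilon+1/K .
$$
Let $P_{ij}$ be the Taylor polynomial of $Q_{k_j}-Q_{k_{j-1}}$ on cube $i$. On that cube, $P_{ij}/\Delta_j\in[1/(2L),2L]$. Taylor expansion is linear, so $\sum_{j'\le j}P_{ij'}$ is within $\epsilon/(4L)$ of $Q_{k_j}-Q_1$. In particular, the errors do not accumulate over blocks.

Truncating the power series of the logarithm around $2L$ gives a polynomial $p_{ij}$ within $1/N$ of $\log P_{ij}$ on cube $i$. Its degree is at most $C\log N$, and its absolute coefficients sum to at most $e^{C\log^2N}$.

By (F3), a network of size $(\log N)^C$ computes approximations $\psi_\alpha\in[0,1]$ to all monomials up to this degree. Their accuracy can be chosen so that substituting them changes each $p_{ij}$ and $P_{ij}$ by at most $1/N$. Denote the results by $\tilde p_{ij}$ and $\tilde P_{ij}$.

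**Step 2: the gaps.** Split the digits of $i$ into two words $(i_1,i_2)$, taking $n_1$ and $n_2=n/n_1$ values. By (9), one layer of width $n_1(\log N)^C$ computes all the products $\psi_\alpha1\{i_1=i_1'\}$. For each fixed $i_2'$ and $j$, the functions $\tilde p_{(i_1,i_2')j}$ and $\tilde P_{(i_1,i_2')j}$ are linear in this layer.

*Suppose that $K^2\le nJ$.* Then $J\le n$, and we can take $\sqrt{nJ}/2<n_1\le\sqrt{nJ}$. Multiplying by $1\{i_2=i_2'\}$ and summing over $i_2'$ retrieves every $\tilde p_{ij}$ and $\tilde P_{ij}$. This takes $Cn_2J\le Cn_1$ units.

Use the identity $\sigma^{-1}(z)=\min(\log z,0)+(z-1)_+$ to set each pre-activation in block $j$ within $3/N$ of $\sigma^{-1}(P_{ij}/m_j)$. Since $\log\sigma$ is 1-Lipschitz, the gaps in the block sum to $P_{ij}(1+O(1/N))$.

*Suppose that $K^2>nJ$.* We let the output layer do the retrieval. Take $n_2$ to be the largest power of two not exceeding $\min(m,n)$, so that $n_1\le1+8nJ/K$. In block $j$, assign a different gap to each word $i_2'$, and give it the pre-activation
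$$
\tilde p_{(i_1,i_2')j}-\Lambda\|i_2-i_2'\|_1 .
$$
Give the unassigned gaps the pre-activation $-\Lambda$. Here $P_{ij}\le2L(2\epsilon+n^{-1/2})\le1/2$, so $\sigma$ acts as the exponential. For large $\Lambda$, the gaps in the block again sum to $P_{ij}(1+O(1/N))$.

In both cases, $n_1^2+n_1K\le C(nJ+K)$.

**Step 3: the mean.** Round the Taylor coefficients of $K^{-1}\sum_kQ_k$ on each cube to $C\log N$ binary digits. Each digit is a binary function of $i$. Compute these functions in parallel by Lemma S4, with $w=2n_1$ and $h=\lceil\sqrt n/n_1\rceil$. Multiplying them by the $\psi_\alpha$ through (9), and taking a linear combination, gives a $v$ within $C\epsilon$ of the mean.

**Step 4: size and error.** The network has $W\le n_1(\log N)^C$ and $D\le h(\log N)^C$, also after padding to $W,D\ge C_0\log N$. Hence
$$
V\le(\log N)^C(n_1^2+n+n_1K),
$$
which gives the stated bound.

At block endpoints, $f_k-f_1$ is within $C\epsilon$ of $Q_k-Q_1$. If $m=1$, every index is an endpoint. If $m\ge2$, then $\Delta_j\le3\epsilon$, and monotonicity extends the estimate to all $k$. Together with Step 3, this gives $\max_k|f_k-Q_k|\le C\epsilon$.

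In particular, the bounds required in Lemma S3 hold. Let $\delta\to0$ in that lemma and apply Lemma S1. ∎

### A.5 Proof of Lemma 4

At least $K/2$ levels lie in $[1/4,3/4]$. From these, take $J=\lceil K_\circ/2\rceil$ disjoint blocks of consecutive indices, with a common length $m\ge K/(4J)$.

Extend the interval of levels in block $j$ by $1/(2K+2)$ on each side. Let $\phi_j$ be the symmetric tent of height one on the extended interval. The tents have disjoint interiors and slopes at most $16J$. Also, $\phi_j(\tau_k)\ge1/2$ for at least $m/3$ indices in block $j$.

Put $\nu=\lceil\epsilon_N^{-1/\beta}\rceil$ and $n=\nu^d$. Let $\psi$ be a smooth $[0,1]$-valued function, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For signs $\theta_{ij}$, define
$$
Q^\tau(x)=2\tau-1+\epsilon\sum_{i\in\{0,\dots,\nu-1\}^d}\ \sum_{j=1}^J\theta_{ij}\,\psi(\nu x-i)\,\phi_j(\tau).
$$
For small $c_1$, these functions lie in $\mathcal H^\beta(2)$. By (4) we also have $16J\epsilon\le1$, so their slope in $\tau$ lies in $[1,3]$. With uniform $X$, they define a member of $\mathcal P$ with property 1.

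Now choose the signs independently and uniformly. Fix $z\in[1/4,3/4]^d$ and put $x_i=(i+z)/\nu$. For a fixed $f$, let
$$
A_{ij}=\sum_{k\in\text{block }j}\min\{(f_k(x_i)-Q_k(x_i))^2,\ \epsilon^2/4\}.
$$
This depends on the signs only through $\theta_{ij}$. For at least $m/3$ indices, the two possible values of $Q_k(x_i)$ are at least $\epsilon$ apart. Hence one of the two signs gives $A_{ij}\ge m\epsilon^2/24$. By Hoeffding's inequality, except with probability $e^{-nJ/8}$,
$$
\sum_{i,j}A_{ij}\ge nJm\epsilon^2/96\ge nK\epsilon^2/384 .
$$

Apply Lemma S2 on the points $x_i$. The classes in property 2 have nets with at most $3N^2\exp(Cc_2N\epsilon_N^2)$ members in total. By (4), $nJ\ge N\epsilon_N^2/2$, which is at least a positive power of $N$. For small $c_2$, a union bound shows that, with probability at least $1/2$, all $f$ in all these classes satisfy $\sum A_{ij}\ge nK\epsilon^2/400$.

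By Fubini's theorem, some choice of signs has this property for at least half of the points $z\in[1/4,3/4]^d$. For $k$ in a block, the density is at least $1/3$ within distance $\epsilon/2$ of $Q_k(x)$. The conditional excess loss at that level is therefore at least
$$
\tfrac16\min\{(f_k(x)-Q_k(x))^2,\ \epsilon^2/4\}.
$$
Integrating over $z$ gives $\mathcal R(f)\ge c\epsilon^2$. ∎

### A.6 Proof of Theorem 2

(i) Apply Lemma 3 with $\epsilon=\epsilon_N$. By (4), $V\le(\log N)^CNr(N,K)$. This gives the claim about admissibility, and Theorem 1(i) gives the risk bound.

(ii) Take the distribution of Lemma 4 with
$$
\epsilon^2=c_3\,\epsilon_N^2\,\frac{\log W_0}{\log N},
$$
where $c_3$ is small. The summands of $\mathcal R_N(q^0)$ lie in $[-\epsilon,\epsilon]$ and have mean at most $L\epsilon^2/2$. By Hoeffding's inequality, $\mathcal R_N(q^0)\le L\epsilon^2$ with probability at least $1-N^{-2}$. Intersect this event with those of Lemma 2 and (8). The intersection has probability at least $1-4/N$. Fix an admissible architecture with $W\ge W_0$.

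Suppose first that $V\log N\le c_2N\epsilon_N^2$. Since $K\le V$, we have $r(N,K)\le C\epsilon_N^2$. Lemma 4 gives $\mathcal R(\hat f)\ge c\epsilon^2$. The claim follows because $\log W_0/\log N\ge N^{-1/\log W_0}$.

Suppose instead that $V\log N>c_2N\epsilon_N^2$. For small $c_3$,
$$
N\mathcal R_N(q^0)\le(Lc_3/c_2)V\log W\le(c_0/4)V\log W.
$$
By Lemma 2, every minimizer then satisfies the premise of (8), and hence (3). Finally,
$$
V\log N\ge\max\{c_2N\epsilon_N^2,\ K\}\ge cNr(N,K).\qquad∎
$$

### A.7 Proof of Proposition 1

Put $t_k=\min(\tau_k,1-\tau_k)$. Taking $t=t_k|u_k|/(4L\mathcal B)$ in (10) gives $u_k^2\le8L\mathcal Be_k/t_k$. The proofs of Lemma 1 and Theorem 1(i) therefore apply to level $k$ alone, with the variance constant $C\mathcal B/t_k$ in place of $C\mathcal B$.

The construction for $K=1$ in Lemma 3 approximates $Q_k$ within $C\epsilon$, using capacity $\epsilon^{-d/\beta}(\log N)^C$. So the expected excess loss at level $k$ is at most
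$$
C\epsilon^2+\frac{(\log N)^C\epsilon^{-d/\beta}}{t_kN}.
$$
Take $\epsilon=N^{-\beta/(2\beta+d)}$ and use $K^{-1}\sum_kt_k^{-1}\le C\log(2K)$.

It remains to check the sorting step. We have $K\ell(q,y)=\sum_k(q_k-y)_++\sum_k\tau_k(y-q_k)$. Sorting preserves the first sum and, by the rearrangement inequality, does not increase the second. ∎

## B Supporting Definitions and Lemmas

We use three published results.

**(F1)** (Anthony and Bartlett, 1999, Theorem 8.3.) Given $M$ polynomials of degree at most $g\ge1$ in $p$ variables, the vector recording which of them are positive takes at most $(CgM)^p$ values.

**(F2)** (Györfi et al., 2002, Theorem 9.1.) Let a class of functions take values in an interval of length $b$. Suppose that on any $n$ points it has an empirical $L_1$-cover of radius $t/8$ and size at most $M$. Then, for $n$ independent observations, all sample means are within $t$ of their expectations, except with probability $8M\exp\{-nt^2/(128b^2)\}$.

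**(F3)** (Yarotsky, 2017, Proposition 3.) Multiplication on $[0,1]^2$ can be approximated uniformly within $\eta\in(0,1/2)$ by a ReLU network of size and depth at most $C\log(1/\eta)$.

We also use exact multiplication by indicators. For a fixed binary word $b'$, the Hamming distance $\|b-b'\|_1$ is affine in the binary word $b$, and
$$
z\,1\{b=b'\}=(z-\Lambda\|b-b'\|_1)_+\qquad(0\le z\le\Lambda).\tag{9}
$$
A bounded $z$ of either sign takes two units.

**Lemma S1 (Curvature).** Let $P\in\mathcal P$ and $\max_k\|f_k\|_\infty\le\mathcal B$. Then
$$
\mathcal R(f)\le\frac L{2K}\sum_k\mathbb E(f_k-Q_k)^2,\qquad \mathbb EZ_f^2\le C\mathcal B\,\mathcal R(f).
$$

*Proof.* Fix $x$, let $F$ be the conditional distribution function, and put $u_k=f_k-Q_k$. The conditional excess loss at level $k$ is
$$
e_k=\int_{Q_k}^{f_k}(F(y)-\tau_k)\,dy.
$$
The first claim holds because $F$ is $L$-Lipschitz.

If $\tau_k\in[t,1-t]$, then $|F(y)-\tau_k|\ge t$ whenever $|y-Q_k|\ge Lt$. Hence
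$$
|u_k|\le Lt+e_k/t.\tag{10}
$$
The remaining levels form a fraction at most $4t$ of all levels, and they have $|u_k|\le2\mathcal B$. Let $\bar u$ and $\bar e$ be the averages of $|u_k|$ and $e_k$. Then $\bar u\le(L+8\mathcal B)t+\bar e/t$ for every $t>0$, so $\bar u^2\le4(L+8\mathcal B)\bar e$. The second claim follows from $|Z_f|\le\bar u$. ∎

**Lemma S2 (Covering).** Let $V\le N$, and fix at most $N^{10}$ points. There is a subset of $\mathcal F$ of size at most $N^{CV}$ that approximates every $f\in\mathcal F$ within $N^{-4}$, at all these points and in all coordinates.

*Proof.* We count layer by layer, as in Bartlett et al. (2019). The hidden layers have at most $CV/D$ parameters. Once the activation patterns of the earlier layers are fixed at all the points, the next pre-activations are polynomials of degree at most $D$ in these parameters. By (F1), each layer multiplies the number of patterns by at most $N^{CV/D}$. This gives $N^{CV}$ patterns in all.

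Given such a pattern, $v$ and the $g_j$ are polynomials of degree at most $D+1$ in at most $CV$ parameters. At each point, compare $v$ with the multiples of $N^{-5}$ in $[-\mathcal B,\mathcal B]$. Compare each $g_j$ with the images under $\sigma^{-1}$ of the multiples of $N^{-5}$ in $(0,2\mathcal B]$. By (F1), there are at most $N^{CV}$ outcomes.

Two members of $\mathcal F$ with the same outcomes have means and gaps within $N^{-5}$. By (1), their coordinates are within $KN^{-5}\le N^{-4}$. Keep one member for each outcome that occurs. ∎

**Lemma S3 (Digits as inputs).** Consider an NQ network that receives $x$ and the first $s$ binary digits of each coordinate. Suppose that $|v|\le B+1$ and $\sum_j\sigma(g_j)\le2B+1$. For each $\delta>0$, adding $Cs$ to the width and depth gives an NQ network in $x$ alone, bounded by $3B+2$ on the cube. It agrees with the original wherever every coordinate is at distance at least $2\delta$ from $2^{-s}\mathbb Z$.

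As $\delta\to0$, the exceptional set has vanishing probability and, almost surely, eventually misses the sample.

*Proof.* Extract the digits successively by $t\mapsto2t-1\{t\ge1/2\}$, replacing each indicator by a steep ramp. The digits can be made exact when all coordinates are at distance at least $\delta$ from the grid.

Clip $v$ to $[-B-1,B+1]$, and subtract $\Lambda\omega(x)$ from every $g_j$, where
$$
\omega(x)=\sum_{l=1}^d\big(2-\operatorname{dist}(x_l,2^{-s}\mathbb Z)/\delta\big)_+ .
$$
The distance is a multiple of the $(s+1)$-fold iterate of the tent map, so it fits within the added size.

Where all distances are at least $\delta$, the gaps can only decrease. Elsewhere $\omega\ge1$, and a large $\Lambda$ makes every gap at most $1/K$. In both cases (1) gives the bound. Where all distances are at least $2\delta$, nothing changes. ∎

The last lemma is a version of the bit-extraction constructions cited in Section 2.

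**Lemma S4 (Binary tables).** Let $w\ge2$ and $h\ge1$ be integers with $2^t\le w^2h^2\log_2w$. Every $T:\{0,1\}^t\to\{0,1\}$ is computed exactly by a ReLU network of width $C(w+t)$ and depth $Ch$.

*Proof.* After enlarging $w$ and $h$ by constant factors, we may split the input into words $i_1,\dots,i_5$. They take at most $w,w,h,h,l$ values respectively, where $2^l\le w$. Store the bits $T(i_1,i_2,i_3,\cdot,\cdot)$, in $h$ groups of $l$, as the binary expansion of a number $z_{i_1i_2i_3}\in[0,1)$.

Compute the indicators of all values of $i_1$, and carry them forward together with the input. For fixed $i_2'$ and $i_3'$, the number $z_{i_1i_2'i_3'}$ is linear in these indicators. Use one layer for each $i_3'$, with one unit (9) for each $i_2'$, to accumulate
$$
z_{i_1i_2'i_3'}\,1\{(i_2,i_3)=(i_2',i_3')\}.
$$
After $Ch$ layers, the sum is $z=z_{i_1i_2i_3}$.

The leading digit of $z$ in base $2^l$, and each of its $l$ bits, are step functions with at most $w$ common jump points. Since $z$ takes finitely many values, $2w$ ReLU units compute all of them exactly. Remove that digit, rescale, and repeat $h$ times. At each stage, use (9) to add to an accumulator the bit selected by $(i_4,i_5)$, if it occurs at that stage. ∎
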